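# A Single-Disc Proof of Local Flocking in the Directional Bounded-Confidence Vicsek Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Jond's local flocking theorem for the planar Vicsek model with directional bounded confidence. The theorem assumes zero noise, complete interaction, and a small initial heading spread. It asserts geometric decay of the heading diameter at an explicit rate, an explicit bound on the spatial diameter, and convergence of headings and relative positions. We show that, after a common rescaling, all proposal vectors lie in one disc. The angle this disc subtends at the origin gives the rate, and the location of its center gives the limit heading. No separate estimates of proposal norms, pairwise proposal differences, or heading increments are needed. Under the same hypotheses, the argument also yields a strictly smaller contraction factor.

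## I. Introduction

Alignment of agents moving at constant speed is a basic problem in distributed coordination. In the model of Vicsek *et al.* [1], each agent averages the headings of its neighbors and normalizes the result. When heading angles are averaged linearly instead, convergence can be studied through products of stochastic matrices [2].

A standard approach to nonlinear updates is to follow a set containing all the states. Moreau [3] used the convex hull as a set-valued Lyapunov function, and enclosing balls have been used to measure contraction in Euclidean consensus [4]. On spheres, Thunberg *et al.* [5] treated continuous-time protocols through invariant caps and a lifting to the ambient space. Sidorenko and Thunberg [6] used nested cones, and the invariance of normalization under positive scaling, for discrete-time averaging with scalar weights.

Jond [7] recently introduced a Vicsek model with state-dependent matrix weights. The components of a heading difference along and across the line of sight (LOS) are gated separately. The main result, [7, Theorem 1], establishes noise-free flocking at an explicit rate for a complete graph and a small initial spread. Its proof, the only one we know, compares agents in pairs. It bounds each proposal norm from below and each difference of proposals from above, joins the two bounds by an inequality of Dunkl–Williams type [8], and uses a further bound on heading increments to obtain a limit.

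In this paper, we prove that theorem by following an enclosing set. The difficulty with this approach is to pass between the circle and the plane without degrading the rate. We represent an arc of headings by a disc tangent to its two boundary rays. The passage from arc to disc and back then loses nothing, and relaxed averaging simply shrinks the disc toward the rescaled mean.

The contributions are twofold. First, we obtain every conclusion of [7, Theorem 1], with its original hypotheses and constants, from one disc inclusion. Second, the same proof gives a smaller contraction factor and a larger admissible spread, again for noise-free complete interaction. We retain three elementary ingredients of [7] and rederive them below: the quadratic bound on the gates, the comparison with unfiltered averaging, and the geometric sum for positions.

Section II recalls the model, and Section III contains the proofs. Section IV compares the constants numerically, and Section V concludes.

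## II. Directional Vicsek Model

The definitions in this section are those of [7], with the noise set to zero.

### A. State Space and Geometry

There are $n\ge2$ agents. At step $k\ge0$, agent $i$ has position $\mathbf p_i^k\in\mathbb R^2$ and unit heading $\mathbf u_i^k\in\mathbb S^1$. Write
$$
\mathbf r_{ij}^k=\mathbf p_j^k-\mathbf p_i^k,\qquad \mathbf w_{ij}^k=\mathbf u_j^k-\mathbf u_i^k .
$$
The heading and spatial diameters are
$$
\Delta_k=\max_{i,j}\|\mathbf w_{ij}^k\|,\qquad X_k=\max_{i,j}\|\mathbf r_{ij}^k\| .
$$
We drop $k$ when the step is fixed. For $\mathbf r_{ij}\neq\mathbf 0$, let $\mathbf P^r_{ij}$ be the orthogonal projection onto the line spanned by $\mathbf r_{ij}$, and let $\mathbf P^t_{ij}=\mathbf I_2-\mathbf P^r_{ij}$.

### B. Matrix Confidence

Fix thresholds $\epsilon_r,\epsilon_t>0$ and put $\epsilon_{\min}=\min(\epsilon_r,\epsilon_t)$. With the gate $h_\epsilon(x)=[\max\{0,1-x^2/\epsilon^2\}]^2$, the weight of a pair is
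$$
\mathbf B_{ij}=h_{\epsilon_r}\big(\|\mathbf P^r_{ij}\mathbf w_{ij}\|\big)\mathbf P^r_{ij}+h_{\epsilon_t}\big(\|\mathbf P^t_{ij}\mathbf w_{ij}\|\big)\mathbf P^t_{ij}.
$$
If two positions coincide, the convention of [7, Remark 1] is $\mathbf B_{ij}=h_{\epsilon_{\min}}(\|\mathbf w_{ij}\|)\mathbf I_2$.

In both cases $\mathbf B_{ij}$ is symmetric, and its eigenvalues are gate values at arguments no larger than $\|\mathbf w_{ij}\|$. Since $1-2x^2/\epsilon^2\le h_\epsilon(x)\le1$,
$$
\|\mathbf B_{ij}-\mathbf I_2\|\le 2\|\mathbf w_{ij}\|^2/\epsilon_{\min}^2. \tag{1}
$$

### C. Discrete-Time Dynamics

Two distinct agents are neighbors when their distance is at most $R$. Let $g_{ij}^k\in\{0,1\}$ indicate this relation, and let $d_i^k=\sum_{j\ne i}g_{ij}^k$. For a relaxation constant $0<\lambda\le1$, speed $v_0>0$, and time step $\Delta t>0$, the update is
$$
\begin{aligned}
\mathbf y_i^k&=\mathbf u_i^k+\frac{\lambda}{1+d_i^k}\sum_{j\ne i}g_{ij}^k\mathbf B_{ij}^k\mathbf w_{ij}^k,\\
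\mathbf u_i^{k+1}&=\mathbf y_i^k/\|\mathbf y_i^k\|,\\
\mathbf p_i^{k+1}&=\mathbf p_i^k+v_0\Delta t\,\mathbf u_i^{k+1}.
\end{aligned} \tag{2}
$$
An agent keeps its heading if its proposal $\mathbf y_i^k$ is zero. The proof below shows that this does not happen under our hypotheses.

## III. Analysis

We first record how a disc looks from the origin. We then prove the flocking theorem and note two consequences of the proof.

For $\mathbf m\in\mathbb S^1$ and $0\le s<1$, put $c=\sqrt{1-s^2}$ and define
$$
\mathcal A(\mathbf m,s)=\{\mathbf u\in\mathbb S^1:\mathbf m^{\mathsf T}\mathbf u\ge c\},\qquad
\mathcal D(\mathbf m,s)=\{\mathbf x\in\mathbb R^2:\|\mathbf x-\mathbf m\|\le s\}.
$$
The arc $\mathcal A(\mathbf m,s)$ has midpoint $\mathbf m$ and half-angle $\arcsin s$, so its Euclidean diameter is $2s$. The number $c$ is the length of a tangent from the origin to the disc $\mathcal D(\mathbf m,s)$.

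**Proposition 1 (Arcs and Discs).**

*(a) If $\mathbf u\in\mathcal A(\mathbf m,s)$, then $c\mathbf u\in\mathcal D(\mathbf m,s)$.*

*(b) If $\mathbf x\in\mathcal D(\mathbf m,s)$, then $\mathbf x\ne\mathbf 0$ and $\mathbf x/\|\mathbf x\|\in\mathcal A(\mathbf m,s)$.*

*Proof.* For (a), $\|c\mathbf u-\mathbf m\|^2\le c^2-2c^2+1=s^2$. For (b), $\mathbf x\neq\mathbf 0$ because $s<1$, and expanding $\|\mathbf x-\mathbf m\|^2\le s^2$ gives $2\mathbf m^{\mathsf T}\mathbf x\ge\|\mathbf x\|^2+c^2\ge2c\|\mathbf x\|$. ∎

### A. Local Flocking on the Complete Graph

The following is [7, Theorem 1]. That statement also assumes that positions remain distinct, which is unnecessary given the convention in Section II-B.

**Theorem 1.** *Let $0<\lambda\le1$ and $\delta>0$ satisfy*
$$
b=1-\frac{\lambda\delta^2}{2}-\frac{2\lambda\delta^3}{\epsilon_{\min}^2}>0,\qquad
q=\frac{1-\lambda+4\lambda\delta^2/\epsilon_{\min}^2}{b}<1. \tag{3}
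$$
*Suppose a trajectory of (2) has $\Delta_0\le\delta$ and a complete neighbor graph at every step. Then, for all $k\ge0$,*
$$
\Delta_k\le q^k\Delta_0,\qquad X_k\le X_0+v_0\Delta t\,\Delta_0\frac{q}{1-q}.
$$
*Moreover, the headings have a common limit $\mathbf u_\star\in\mathbb S^1$, and every relative position $\mathbf r_{ij}^k$ converges.*

*Proof.* Put $s_k=q^k\Delta_0/2$. We show by induction that the headings at step $k$ lie in some arc $\mathcal A(\mathbf m_k,s_k)$. This gives $\Delta_k\le2s_k=q^k\Delta_0$.

*Step 1: The Initial Arc.* From $1-\lambda<qb<b<1-\lambda\delta^2/2$ we get $\delta<\sqrt2$. Hence all initial headings lie in the open semicircle centered at $\mathbf u_1^0$. The two outermost ones are at distance $\Delta_0$ and bound the required arc.

*Step 2: One Disc Contains All Proposals.* Suppose the claim holds at step $k$. Write $\mathbf m=\mathbf m_k$, $s=s_k\le\delta/2$, and $c=\sqrt{1-s^2}$, and set
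$$
\mathbf z=(1-\lambda)\mathbf m+\frac{\lambda}{n}\sum_{j=1}^n c\,\mathbf u_j .
$$
Since $\mathbf m^{\mathsf T}\mathbf u_j\ge c$ for every $j$,
$$
\|\mathbf z\|\ge\mathbf m^{\mathsf T}\mathbf z\ge1-\lambda+\lambda c^2=1-\lambda s^2\ge b. \tag{4}
$$
On the complete graph $1+d_i=n$, so (2) gives
$$
c\,\mathbf y_i-\mathbf z=(1-\lambda)(c\,\mathbf u_i-\mathbf m)+\frac{c\lambda}{n}\sum_{j\ne i}(\mathbf B_{ij}-\mathbf I_2)\mathbf w_{ij}.
$$
Apply Proposition 1(a) to the first term. For the second, use (1) with $c\le1$ and $\|\mathbf w_{ij}\|\le2s\le\delta$. Then
$$
\|c\,\mathbf y_i-\mathbf z\|\le(1-\lambda)s+\lambda\,\frac{2\delta^2}{\epsilon_{\min}^2}\,2s=qsb\le qs\|\mathbf z\|. \tag{5}
$$
With $\mathbf m_{k+1}=\mathbf z/\|\mathbf z\|$, this says that $c\,\mathbf y_i/\|\mathbf z\|\in\mathcal D(\mathbf m_{k+1},s_{k+1})$. By Proposition 1(b), $\mathbf y_i\neq\mathbf 0$ and $\mathbf u_i^{k+1}\in\mathcal A(\mathbf m_{k+1},s_{k+1})$. The induction is complete.

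*Step 3: Limits.* The point $\mathbf z$ is a convex combination of points of $\mathcal D(\mathbf m_k,s_k)$, so $\mathbf m_{k+1}\in\mathcal A(\mathbf m_k,s_k)$ by Proposition 1(b). Thus $\mathbf m_{k+1}$ and all the $\mathbf u_i^k$ lie within $2s_k$ of $\mathbf m_k$. Since $\sum_k s_k<\infty$, the midpoints converge to some $\mathbf u_\star\in\mathbb S^1$, and every heading has the same limit. Finally,
$$
\mathbf r_{ij}^k=\mathbf r_{ij}^0+v_0\Delta t\sum_{l=1}^k\mathbf w_{ij}^l,\qquad
\sum_{l=1}^k\|\mathbf w_{ij}^l\|\le\Delta_0\frac{q}{1-q}. \tag{6}
$$
This gives the bound on $X_k$ and, by absolute convergence, the limit of $\mathbf r_{ij}^k$. ∎

### B. A Smaller Contraction Factor

The gates do not appear in (4). As a result, the cubic term in $b$ can be removed and the quadratic term halved.

**Proposition 2.** *Theorem 1 remains true if condition (3) is replaced by*
$$
0<\delta<\min\left\{\sqrt2,\ \frac{2\epsilon_{\min}}{\sqrt{16+\epsilon_{\min}^2}}\right\} \tag{7}
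$$
*and $q$ is replaced by*
$$
\tilde q=\frac{1-\lambda+4\lambda\delta^2/\epsilon_{\min}^2}{\tilde b},\qquad \tilde b=1-\frac{\lambda\delta^2}{4}.
$$
*Whenever (3) holds, so does (7), and $\tilde q<q$.*

*Proof.* The proof above uses the formula for $b$ only to obtain $\delta<\sqrt2$ and $0<b\le1-\lambda s^2$ for $s\le\delta/2$. Under (7), both facts hold with $\tilde b$ in place of $b$. The second bound in (7) is equivalent to $\tilde q<1$. Finally, (3) gives $\delta<\sqrt2$ and $0<b<\tilde b$, so $\tilde q<q<1$ and (7) follows. ∎

### C. Offline Spatial Certificate

The bootstrap argument of [7, Proposition 3] carries over with the smaller factor.

**Proposition 3.** *Consider (2) with $0<\lambda\le1$, with $\delta$ satisfying (7), and with $\Delta_0\le\delta$. Put $\tilde S=v_0\Delta t\,\Delta_0\,\tilde q/(1-\tilde q)$. If $X_0+\tilde S\le R$, the neighbor graph is complete at every step, so Proposition 2 applies. If also $\min_{i\neq j}\|\mathbf r_{ij}^0\|>\tilde S$, the positions are distinct at every step.*

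*Proof.* Suppose the graph is complete at all steps before $k$, a vacuous assumption for $k=0$. Steps 1 and 2 give $\Delta_l\le\tilde q^{\,l}\Delta_0$ for $l\le k$. As in (6), $\|\mathbf r_{ij}^k-\mathbf r_{ij}^0\|\le\tilde S$, so the graph is complete at step $k$. By induction this drift bound holds for all $k$, which also proves the second assertion. ∎

## IV. Numerical Results

Table I evaluates the two sets of constants for the local flocking example in [7, Section IV]. The parameters are $\lambda=0.4$, $\epsilon_r=\epsilon_t=0.85$, $\delta=0.3$, $v_0\Delta t=0.1$, and $\Delta_0=2\sin(0.15)$. The entries are rounded values of the formulas and involve no simulation.

**Table I. Certified constants**

| Quantity | From [7] | Propositions 2 and 3 |
|---|---|---|
| Denominator | 0.9521 | 0.9910 |
| Contraction factor | 0.8395 | 0.8066 |
| Bound on relative drift | 0.1563 | 0.1246 |
| Supremum of admissible $\delta$ | 0.376 | 0.416 |

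## V. Discussion and Conclusion

We proved the local flocking theorem of [7] by enclosing all rescaled proposals in one disc. Four estimates of the original proof are no longer needed:

1. the lower bound on each perturbed proposal norm [7, Eq. (9)];
2. the Lipschitz inequality for normalization [7, Eq. (10)];
3. the bound on the difference of two proposals;
4. the increment bound $\|\mathbf u_i^{k+1}-\mathbf u_i^k\|\le2\lambda\Delta_k$.

The second and fourth are stated in [7] without derivation. In place of these four estimates we use the initial arc, the two one-line facts in Proposition 1, and the bounds (4) and (5) on the center and radius of the disc. The gating error enters once. The same disc shows that proposals are nonzero, gives the rate, and identifies the limit heading.

Like the original theorem, these results concern noise-free planar motion with complete interaction and a small initial spread. Completeness is what allows all agents to share the center $\mathbf z$. On a sparser graph each neighborhood would have its own center, and controlling these centers over several steps is left for future work.
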